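# ExploreCUR: An algorithm for low-rank reinforcement learning without a simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank structure is a common remedy for the size of reinforcement learning problems. When the action-value matrices of a decision process with $S$ states and $A$ actions have low rank, with both factors unknown, about $(S+A)/\varepsilon^2$ samples suffice to find an $\varepsilon$-optimal policy. Existing guarantees of this kind need a simulator that can be started in any state, and they need well-conditioned matrices. This paper removes both requirements for processes whose Bellman backups are incoherent along the action axis. We give a polynomial-time algorithm that learns from ordinary episodes and has the optimal dependence on $S$, $A$ and $\varepsilon$ up to logarithms, with no burn-in term. It regresses every action on a few noisily estimated columns, and it uses the uncertainty of that regression to explore. We also show that the incoherence cannot be dropped, and that regret of order $\sqrt{(S+A)K}$ over $K$ episodes is impossible. For $A\le S$ the minimax regret is $\min\{K,\ S^{1/3}K^{2/3},\ \sqrt{SAK}\}$, up to logarithms and powers of the horizon and the coherence.

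## 1 Introduction

Reinforcement learning (RL) is the standard model for sequential decisions in control, recommendation and resource allocation. A learner interacts with an unknown Markov decision process (MDP) that has $S$ states, $A$ actions and horizon $H$, and seeks a policy whose value is within $\varepsilon$ of the best.

With no further structure, every state-action pair must be tried, and order $SA/\varepsilon^2$ episodes are necessary. One way to avoid this cost is to assume that the $S\times A$ matrices of action values have low rank. No features are supplied to the learner, but matrix completion can still infer most values from a few rows and columns. This reduces $SA$ to $S+A$ [14,16,17].

Those results assume a simulator, which samples any requested state-action pair at unit cost. An ordinary learner can sample a row only after it has learned how to reach the corresponding state. The usual exploration techniques forfeit the gain from low rank. Reusing data across optimistic value functions calls for a union bound that costs a factor of $S$, and building a policy cover one policy at a time takes $S$ rounds. Both lead to $S(S+A)$ episodes, which is no better than ignoring the structure.

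This paper shows that the simulator is unnecessary. Its starting point is the noisyCUR algorithm of Hu, Gittens and Magdon-Ismail [5], which completes a matrix by ridge regression on more noisy random columns than its rank, without denoising or truncating them. That method assumes incoherence only for the columns. The asymmetry fits RL, where actions can be drawn uniformly at random and states cannot.

The resulting algorithm, ExploreCUR, is compared with earlier ones below. Only the dependence on $S$, $A$ and $\varepsilon$ is shown.

| Method | Access | Samples | Condition number in the bound |
|---|---|---|---|
| Tabular RL [20] | episodes | $SA/\varepsilon^2$ | no |
| Low-rank RL [14,17] | simulator | $(S+A)/\varepsilon^2$ | yes |
| ExploreCUR (Theorem 1) | episodes | $(S+A)/\varepsilon^2$ | no |

Section 2 defines the problem and reviews earlier work. Section 3 presents the algorithm and derives its guarantee from two structural results, which are proved in the supplement. Section 4 gives the lower bounds, and Section 5 lists what remains open.

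## 2 Problem Statement

### 2.1 Notation

Functions of a state and an action are identified with $S\times A$ matrices. For such a matrix $Q$, the $d$th largest singular value is $\sigma_d(Q)$, and the mean of row $s$ is $m_Q(s)=\frac1A\sum_aQ(s,a)$. We write $\|x\|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $e_i$ for a standard basis vector. The semidefinite order is $\preceq$, the indicator of a set $G$ is $1_G$, and $\mathrm{clip}$ is projection onto $[0,1]$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

### 2.2 Problem formulation

An episode starts from a state $s_1$ drawn from a fixed distribution. At step $h\le H$ the learner sees $s_h$, plays one of $A\ge2$ actions $a_h$, and receives a reward with mean $r_h(s_h,a_h)$. It then moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Rewards are nonnegative and sum to at most 1 along any trajectory. The learner knows none of these distributions and can only run episodes.

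For a function $V$ of the state, let
$$(P_hV)(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s'),$$
with the convention $P_HV=0$. Policies may be randomized and history dependent, so a mixture of policies is a policy. The operator $\mathbb E_\pi$ averages over a fresh episode of $\pi$, with all estimated quantities held fixed. The value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ are defined as usual.

A policy is $\varepsilon$-optimal if its expected total reward is at least $\mathbb EV_1^*(s_1)-\varepsilon$. The regret over $K$ episodes is $K\,\mathbb EV_1^*(s_1)$ minus the expected reward collected.

### 2.3 Related Work

Shah et al. [16] introduced value iteration with completion from anchor rows and columns. Sam, Chen and Yu [14] obtained $(S+A)/\varepsilon^2$ samples with polynomial dependence on the horizon, in particular for transition kernels of low Tucker rank. Stojanovic, Jedra and Proutiere [17] replaced incoherence by spikiness. All three use a simulator. The online guarantees of [15] use a representation that was first learned from simulators of related tasks. We know of no earlier bound of order $S+A$ from episodes alone. Linear MDPs [8] have known features, and the guarantees for low-rank MDPs with unknown features [2] multiply the complexity of a model class by a power of $A$.

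When $H=1$, states arrive from a fixed distribution and there is nothing to reach. For this case, [10,12] treat matrices with few distinct rows. Jedra et al. [6] treat incoherent, well-conditioned matrices and ask about regret of order $\sqrt{(S+A)K}$.

Several of our tools are borrowed. Regression on raw noisy columns is from [5], and completion under one-sided incoherence goes back to [9]. Variance-weighted regression was used for RL in [21]. Our exploration loop builds on policy optimization with bonuses [1], in particular the fresh on-policy batches of [11] and the $(1+1/H)$ dilation of [13]. Value-dependent error bounds were used to build covers in [7], and experimental design inside an MDP appears in [19]. The main new ingredient is a completion bound whose error in each row scales with that row's mean and involves no singular value. It allows these tools to be combined at a cost of order $(S+A)/\varepsilon^2$.

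## 3 The ExploreCUR algorithm

The algorithm has three parameters: a number $k$ of columns, a confidence parameter $L$, and an accuracy $\zeta$.

A *target at step $h$* is a matrix $Q\in[0,1]^{S\times A}$ that can be sampled in the following sense. An episode with $(s_h,a_h)=(s,a)$ yields a response $Y\in[0,1]$ whose mean, given the past, is $Q(s,a)$. For example, if $V$ is known and takes values in $[0,1]$, then $P_hV$ is a target with response $V(s_{h+1})$. Likewise $(r_h+P_hV)/2$ is a target.

> **Algorithm 1: Fit.** *Input:* a target $Q$ at step $h$, an integer $n$, policies $\pi^{\rm c}$ and $\pi^{\rm r}$, and a set of states $G$. The inputs $\pi^{\rm r}$ and $G$ may be chosen after step 1.
>
> 1. *Column stage.* Draw actions $b_1,\dots,b_k$ independently and uniformly. Run $kSn$ episodes that follow $\pi^{\rm c}$ until step $h$. On successive visits to each state at step $h$, play $b_1,\dots,b_k$ cyclically. Let $c(s)$ be the number of cycles completed at $s$. Let $\hat\phi(s)\in[0,1]^k$ be the average response vector over these cycles, or zero if $c(s)=0$. Set
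> $$\tau(s)=\frac1{1+c(s)},\qquad v(s)=2\|\hat\phi(s)\|_1+8kL\tau(s),\qquad \psi(s)=\frac{\hat\phi(s)}{\sqrt{v(s)}}.$$
> 2. *Regression stage.* For each action $a$, run $n$ episodes that follow $\pi^{\rm r}$ until step $h$ and then play $a$. Keep the state-response pairs $(s^i,Y^i)$ with $s^i\in G$, and set
> $$\hat x_a=\arg\min_x\sum_i\frac{(Y^i-\langle\hat\phi(s^i),x\rangle)^2}{v(s^i)}+L\|x\|^2,$$
> $$\Lambda_a=LI+\sum_i\psi(s^i)\psi(s^i)^\top,\qquad D_a=\sum_i\tau(s^i).$$
> 3. Return the estimate $\hat Q(s,a)=\langle\hat\phi(s),\hat x_a\rangle$ and the width
> $$w(s)=3\sqrt{v(s)}\Big[\sqrt{\tau(s)}+\max_a\|\psi(s)\|_{\Lambda_a^{-1}}\big(\sqrt L+\sqrt{D_a}\big)\Big].$$

> **Algorithm 2: Cover.** *Input:* a step $g$, a known map $f$ from states to the unit ball of $\mathbb R^p$, and an integer $M$.
>
> Set $T=\lceil H^2L/\zeta\rceil$, $n_0=\lceil\max\{M/T,\,p/\zeta\}\rceil$ and $n_1=\lceil k^2H^2L/\zeta\rceil$. Let each $q_{1,h}(\cdot\mid s)$ be uniform. For $t=1,\dots,T$:
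>
> 1. For $h<g$, let $\pi_{t,h}(a\mid s)=\big(Hq_{t,h}(a\mid s)+1/A\big)/(H+1)$.
> 2. Run $\pi_t$ for $n_0$ episodes and record the states $s^i$ reached at step $g$. Set
> $$\Gamma_t=\frac IT+\sum_if(s^i)f(s^i)^\top,\qquad V_{t,g}(s)=\min\Big\{1,\ \frac{\zeta n_0}p\|f(s)\|^2_{\Gamma_t^{-1}}\Big\}.$$
> 3. For $h=g-1,\dots,1$, call Fit on $P_hV_{t,h+1}$ with $n=n_1$, $\pi^{\rm c}=\pi^{\rm r}=\pi_t$, and $G$ equal to the set of all states. Set
> $$\bar Q_{t,h}(s,a)=\mathrm{clip}\big(\hat Q(s,a)+w(s)\big),\qquad V_{t,h}(s)=\sum_aq_{t,h}(a\mid s)\bar Q_{t,h}(s,a),$$
> $$q_{t+1,h}(a\mid s)\propto q_{t,h}(a\mid s)\big(1+\bar Q_{t,h}(s,a)/H\big).$$
>
> Return the uniform mixture of $\pi_1,\dots,\pi_T$ and the set $\{s:\frac1T\sum_tV_{t,g}(s)\le\frac12\}$.

> **Algorithm 3: ExploreCUR.** Set $n=\lceil(kL/\zeta)^2\rceil$ and $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. $(\pi^{\rm c},G)\leftarrow\mathrm{Cover}(h,\ s\mapsto e_s,\ kSn)$.
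> 2. Run the column stage of Fit on $(r_h+P_h\hat V_{h+1})/2$ with $\pi^{\rm c}$. This defines $\psi$.
> 3. $(\pi^{\rm r},G')\leftarrow\mathrm{Cover}(h,\ 1_G\psi,\ n)$.
> 4. Finish Fit with $\pi^{\rm r}$ and $G$, obtaining $\hat Q$.
> 5. Set $\hat Q_h=2\,\mathrm{clip}(\hat Q)$, $\ \hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a)$, and $\hat V_h(s)=\min\{1,\max_a\hat Q_h(s,a)\}$.
>
> Return $\hat\pi$.

ExploreCUR performs one backward pass of value iteration. The noisy values of $k$ random actions serve as the features of a state, and every other action is a linear function of those features up to a controlled error. The first call to Cover reaches individual states often enough to estimate their features. The second reaches the directions of the feature space often enough to estimate the coefficients of all $A$ actions. The second call is needed because a single state may carry a direction of its own.

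Each call to Fit uses $(kS+A)n$ episodes. Cover draws fresh data in every round, so it needs no union bound over value functions. Its number of rounds is proportional to $1/\zeta$ and depends only logarithmically on $S$ and $A$. The values it backs up are small on average, so $n_1$ is also proportional to $1/\zeta$ rather than $1/\zeta^2$. The total cost is therefore proportional to $1/\zeta^2$.

The guarantee involves one structural parameter.

**Definition 1.** The *coherence* of $Q\in\mathbb R^{S\times A}$ is the least $\chi$ such that $y(a)^2\le\frac\chi A\|y\|^2$ for every action $a$ and every $y$ in the row space of $Q$. An MDP is *$\chi$-incoherent* if, for every $h$ and every $V$ with values in $[0,1]$, both $P_hV$ and $r_h+P_hV$ have coherence at most $\chi$.

Coherence is $A$ times the largest column leverage score, so it lies between the rank and $A$. The main example is the action-factored Tucker model of [14]:
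$$P_h(s'\mid s,a)=\langle\alpha_h(s,s'),z_h(a)\rangle,\qquad r_h(s,a)=\langle\alpha'_h(s),z_h(a)\rangle,\tag{1}$$
with all factors unknown and in $\mathbb R^d$. Suppose the vectors $z_h(a)$ are the rows of a matrix with orthonormal columns and satisfy $\|z_h(a)\|^2\le\mu d/A$. Then the MDP is $\mu d$-incoherent.

**Theorem 1.** *Consider a $\chi$-incoherent MDP with $1\le\chi\le A$, and fix $\varepsilon,\delta\in(0,1)$. Run Algorithm 3 with*
$$L=C\log\frac{SAH}{\varepsilon\delta},\qquad k=\lceil4\chi L\rceil,\qquad\zeta=\frac{\varepsilon}{CH},$$
*where $C$ is a sufficiently large absolute constant. It uses*
$$O\!\left(\frac{\chi^2(\chi S+A)H^8L^5}{\varepsilon^2}\right)$$
*episodes and time polynomial in $S,A,H,L,1/\varepsilon$. With probability at least $1-\delta$, the returned policy is $\varepsilon$-optimal.*

The proof is in Section 3.1.

**Comparison with the guarantees that use a simulator.** The dependence on $S$, $A$ and $\varepsilon$ equals that of [14,17]. Those bounds also depend on a condition number, and [14] assumes incoherence along both axes. Theorem 1 has neither requirement, and it makes no assumption about reachability or mixing. On the other hand, its power of $H$ is large, and Definition 1 concerns every $V$. With a simulator, it is enough to assume structure for the value functions that planning encounters.

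**Comparison of structural assumptions.** In model (1), if $Q_h^*$ has rank $d$, then its row space is spanned by the action factor. The usual incoherence of $Q_h^*$ then already implies Definition 1. The other Tucker model of [14] factors the states, and it can violate Definition 1. A variant of ExploreCUR covers both models when the values of one known policy are well conditioned, at the price of one more factor of $1/\varepsilon$.

**Theorem 2.** *Suppose that $r_h+P_hV$ has rank at most $d$ for all $h$ and all real-valued $V$. Suppose also that a Markov policy $\pi_0$ and a number $\theta>0$ are known, with $\sigma_d(Q_h^{\pi_0})\ge2\theta\sqrt{SA}$ for all $h$. Then an $\varepsilon$-optimal policy can be found with probability $1-\delta$, in polynomial time, from $\tilde O\big((S+A)H^9\theta^{-11}\varepsilon^{-3}\big)$ episodes.*

This is proved at the end of the supplement.

### 3.1 Proof of Theorem 1

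The argument rests on two structural results. They hold for all calls made by the algorithm on a single event of probability at least $1-\delta$, which is specified in the supplement.

The first says that regression on noisy columns is accurate for all actions at once.

**Lemma 1.** *Let Fit be called on a target $Q$ of coherence at most $\chi$. Let $\nu$ be the law of $s_h$ under $\pi^{\rm c}$, and put*
$$\bar\tau=\mathbb E_{\pi^{\rm r}}[(1_G\tau)(s_h)],\qquad\Sigma=\mathbb E_{\pi^{\rm r}}[(1_G\psi\psi^\top)(s_h)],$$
$$u(s)=\tau(s)+(L+n\bar\tau)\,\|\psi(s)\|^2_{(n\Sigma+LI)^{-1}}.$$
*Then $\|\psi(s)\|\le1$, and for all $s$ and $a$:*

- *(i)* $\tau(s)\le3kL/(kSn\,\nu(s)+L)$;
- *(ii)* $v(s)\le\min\{10kL,\ 9k\,m_Q(s)+16kL\tau(s)\}$;
- *(iii)* $|\hat Q(s,a)-Q(s,a)|\le w(s)\lesssim\sqrt{v(s)u(s)}$.

The second says that Cover finds a good experimental design, outside a set of states that every policy is unlikely to reach.

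**Lemma 2.** *In a $\chi$-incoherent MDP, let $\mathrm{Cover}(g,f,M)$ return $(\bar\pi,G)$, and put $\Sigma=\mathbb E_{\bar\pi}[f(s_g)f(s_g)^\top]$. Then, simultaneously for all policies $\pi$,*
$$\mathbb P_\pi(s_g\notin G)\lesssim\zeta,\qquad\mathbb E_\pi\Big[1_G(s_g)\,\|f(s_g)\|^2_{(M\Sigma+LI)^{-1}}\Big]\lesssim\frac pM.$$

*Proof of Theorem 1.* Fix $h$ and define
$$\mathrm{err}_h(s)=\max_a\big|\hat Q_h(s,a)-(r_h+P_h\hat V_{h+1})(s,a)\big|.$$
We first bound its mean under an arbitrary policy $\pi$. All functions below are evaluated at $s_h$.

In the first call to Cover, $p=S$, $M=kSn$ and $\Sigma=\mathrm{diag}(\nu)$. Lemma 2 and Lemma 1(i) give
$$\mathbb E_\pi[1_G\tau]\le3kL\;\mathbb E_\pi\frac{1_G}{kSn\,\nu+L}\lesssim\frac Ln.$$
This holds for all policies, including $\pi^{\rm r}$, so $n\bar\tau\lesssim L$.

In the second call, $p=k$ and $M=n$, and the matrix $\Sigma$ of Lemma 2 is the one in Lemma 1. Hence $\mathbb E_\pi[1_{G\cap G'}u]\lesssim kL/n$. By Lemma 1(ii), Lemma 1(iii) and Jensen's inequality,
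$$\mathbb E_\pi[1_{G\cap G'}w]\lesssim\sqrt{kL\cdot kL/n}\le\zeta.$$
Clipping does not increase the error, so $\mathrm{err}_h\le2\min\{1,w\}$. The complement of $G\cap G'$ has probability $O(\zeta)$ by Lemma 2. Therefore
$$\sup_\pi\mathbb E_\pi\,\mathrm{err}_h(s_h)\lesssim\zeta.\tag{2}$$

Let $\pi^*$ be a deterministic optimal policy. Since $V_h^*\le1$, the definitions in step 5 of Algorithm 3 give
$$(V_h^*-\hat V_h)_+(s)\le\mathrm{err}_h(s)+\big(P_h(V_{h+1}^*-\hat V_{h+1})_+\big)(s,\pi_h^*(s)),$$
$$(\hat V_h-V_h^{\hat\pi})(s)\le\mathrm{err}_h(s)+\big(P_h(\hat V_{h+1}-V_{h+1}^{\hat\pi})\big)(s,\hat\pi_h(s)).$$
Unroll both inequalities and apply (2) to $\pi^*$ and to $\hat\pi$. The suboptimality of $\hat\pi$ is $O(H\zeta)$, which is at most $\varepsilon$ when $C$ is large.

It remains to count episodes. A call to Cover uses at most $Tn_0+TH(kS+A)n_1$ of them, which is $O(k^2(kS+A)H^5L^2/\zeta^2)$. This dominates the $(kS+A)n$ episodes used in steps 2 and 4 of Algorithm 3. There are $2H$ calls, which gives the stated total. The computation consists of ridge regressions, matrix inversions and updates of $S\times A$ tables, so it takes polynomial time. ∎

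## 4 Lower Bounds

The next theorem shows that the factor $(\chi S+A)/\varepsilon^2$ in Theorem 1 is necessary. It also shows that this sample complexity does not translate into square-root regret.

**Theorem 3.** *Let $S\ge2$, $A\ge8$, $4\le\chi\le A$ and $H\ge1+\log_2S$. The following hold over $\chi$-incoherent MDPs, even if every matrix $r_h+P_hV$ has rank at most two and the transitions are known.*

- *(a) Let $\varepsilon\le1/16$. An algorithm that uses at most $N$ episodes and returns an $\varepsilon$-optimal policy with probability at least $3/4$ must have $N\gtrsim(\chi S+A)/\varepsilon^2$.*
- *(b) Every algorithm has worst-case regret $\Omega\big(\min\{K,\ S^{1/3}K^{2/3},\ \sqrt{SAK}\}\big)$.*

Taking $\chi=A$ in (a) shows that low rank alone does not improve on the tabular dependence $SA/\varepsilon^2$. The proof embeds a bandit in an MDP, as in [3]. Part (b) uses informative but costly actions, as in the lower bound for sparse bandits in [4].

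*Proof.* Let $S_0>S/2$ be the largest power of two not exceeding $S$, and label states and actions by integers starting from 0. At steps $h<H$ there is no reward, and action $a$ moves state $s$ to $(2s+(a\bmod2))\bmod S_0$. Each row of $P_hV$ is constant on the even actions and constant on the odd actions. So $P_hV$ has rank at most two and coherence at most $A/\lfloor A/2\rfloor\le3$. The learner can reach any of the first $S_0$ states at step $H$, where it receives a Bernoulli reward.

We compare a null reward matrix with $J\ge4$ alternatives. Alternative $j$ adds $\Delta\le1/8$ to the entries in a set $E_j$. All means lie in $[1/4,5/8]$, so each episode that ends in $E_j$ contributes at most $6\Delta^2$ to the relative entropy between the null and alternative $j$. Let $N_j$ be the expected number of such episodes under the null. For any statistics $X_j\ge0$ with $\sum_jX_j\le1$, the inequalities of Pinsker and Jensen give
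$$\frac1J\sum_j\mathbb E_jX_j\le\frac14+\sqrt{\frac{3\Delta^2}J\sum_jN_j}\,.\tag{3}$$

*(a)* Let all null means be $1/2$, and let $\Delta=2\varepsilon$. The sets $E_j$ will be disjoint. Let $X_j$ be the probability that the returned policy ends in $E_j$. Success under alternative $j$ means $X_j\ge1/2$, so the left side of (3) is at least $3/8$. Since $\sum_jN_j\le N$, we obtain $N\ge J/(192\Delta^2)$.

We apply this to two families. For the first, partition the actions into $\lfloor\chi/2\rfloor$ blocks of size at least $A/\chi$, and let each $E_j$ be one of the $S_0$ states paired with one block. Rows are constant on blocks, so the coherence is at most $\chi$, and $J=S_0\lfloor\chi/2\rfloor$. For the second, let each $E_j$ be one whole column. The matrix then has rank one and coherence below 2, and $J=A$. Together these prove (a).

*(b)* Call $A_1=\lfloor A/2\rfloor$ of the actions *safe* and the others *costly*. Under the null, safe actions have mean $1/2$ and costly actions have mean $1/4$. There is one alternative for each state $s^*<S_0$ and each safe action $a^*$. It adds $\Delta$, in row $s^*$ only, to $a^*$ and to all the costly actions.

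A vector in the row space of such a matrix takes one value $x$ on the costly actions, one value $y$ on the safe actions other than $a^*$, and the value $x+y/2$ at $a^*$. Its squared entries are at most $\frac54(x^2+y^2)$. Its squared norm is at least $(A_1-1)(x^2+y^2)$, and $A_1-1\ge5A/16$. So the coherence is at most 4, and the same holds under the null.

Set
$$\Delta=\tfrac1{10}\min\big\{1,\ (S_0/K)^{1/3},\ \sqrt{S_0A_1/K}\big\},$$
and suppose that the regret is at most $\Delta K/4$ on all these instances. Under the null, the expected number of episodes that end with a costly action is then at most $\Delta K$. Hence
$$\frac{3\Delta^2}J\sum_jN_j\le3\Delta^2\Big(\frac{\Delta K}{S_0}+\frac K{S_0A_1}\Big)\le\frac1{16}.$$
Let $X_j$ be the fraction of episodes that end at the pair $(s^*,a^*)$ of alternative $j$. By (3), some alternative has $\mathbb E_jX_j\le1/2$. Under that alternative every other pair is suboptimal by at least $\Delta$. Its regret is therefore at least $\Delta K/2$, a contradiction. ∎

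**Corollary 1.** *Under the conditions of Theorem 3, and for $A\le S$, the minimax regret over $\chi$-incoherent MDPs is*
$$\min\{K,\ S^{1/3}K^{2/3},\ \sqrt{SAK}\}$$
*up to factors polynomial in $\chi$, $H$ and $\log(SK)$.*

*Proof.* The lower bound is Theorem 3(b). The upper bound $K$ is trivial, and it is the smallest of the three terms when $K\le S$. For $K>S$, run ExploreCUR with $\varepsilon=(S/K)^{1/3}$ and $\delta=1/K$, and then follow the returned policy. This gives the second term. The third is attained by the algorithm of [20], whose regret on every tabular MDP is $\tilde O(\sqrt{H^3SAK})$ for all $K$. ∎

## 5 Conclusion

In action-incoherent MDPs, the $(S+A)/\varepsilon^2$ sample complexity of low-rank RL can be attained from ordinary episodes, in polynomial time and with no condition number. Exploration does have a price in regret, where the rate $\sqrt{(S+A)K}$ is unattainable.

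Three questions remain. The upper and lower bounds on the sample complexity differ by $\chi^2H^8$ and logarithms. The minimax regret is not determined when $A\gg S$. Finally, we do not know whether the factor $\varepsilon^{-3}$ in Theorem 2 can be improved to $\varepsilon^{-2}$, or whether its conditioning assumption can be placed on $Q^*$ alone.

## Supplementary Material

This supplement proves Lemmas 1 and 2 and Theorem 2. It uses two standard concentration bounds.

**(C1) Chernoff bound.** Let $X_1,\dots,X_N$ be an adapted sequence of $p\times p$ matrices with $0\preceq X_i\preceq I$, and let $W=\sum_i\mathbb E[X_i\mid\text{past}]$. With probability at least $1-2pe^{-L}$,
$$\sum_iX_i\preceq2W+LI\qquad\text{and}\qquad W\preceq2\sum_iX_i+2LI.$$
Indeed, $\log\mathbb E[e^{\lambda X_i}\mid\text{past}]\preceq(e^\lambda-1)\mathbb E[X_i\mid\text{past}]$. The trace-exponential supermartingale of [18] therefore gives $\mathbb E\,\mathrm{tr}\exp\big(\lambda\sum_iX_i-(e^\lambda-1)W\big)\le p$. Apply Markov's inequality with $\lambda=\pm1$.

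**(C2) Bernstein's inequality.** Consider a sum of independent centered variables, each bounded by $R$ in absolute value, with total variance at most $\varsigma^2$. With probability at least $1-2e^{-L}$, its absolute value is at most $\varsigma\sqrt{2L}+RL$.

Each target is determined before its anchor actions $b_j$ are drawn, and each batch of episodes is fresh. So (C1) and (C2) can be applied conditionally on the past. The number of applications below, and their dimensions, are polynomial in $S,A,H,L$ and $1/\varepsilon$. For $C$ large we have $L\ge4$, and all the applications succeed together with probability at least $1-\delta$. We work on this event.

### Proof of Lemma 1

Since $\hat\phi(s)\in[0,1]^k$, we have $\|\psi(s)\|^2\le\|\hat\phi(s)\|_1/v(s)\le1$.

*Exact columns.* Let $\phi(s)=(Q(s,b_j))_{j\le k}$. Let $z_a$ be row $a$ of a matrix whose columns are an orthonormal basis for the row space of $Q$. Then $\|z_a\|^2\le\chi/A$.

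The matrices $\frac A\chi z_{b_j}z_{b_j}^\top$ have total mean $\frac k\chi I\succeq4LI$. By (C1),
$$B:=\sum_jz_{b_j}z_{b_j}^\top\succeq\frac{\chi L}AI.$$
Define $x_a=(z_{b_j}^\top B^{-1}z_a)_{j\le k}$. Then $\sum_jx_{a,j}z_{b_j}=z_a$, and so
$$Q(s,a)=\langle\phi(s),x_a\rangle,\qquad\|x_a\|^2=z_a^\top B^{-1}z_a\le1/L.\tag{4}$$
If $Q=0$, take $x_a=0$.

Because $Q$ is nonnegative,
$$\max_aQ(s,a)^2\le\frac\chi A\sum_aQ(s,a)^2\le\chi\,m_Q(s)\max_aQ(s,a).$$
Thus $Q(s,a)\le\chi\,m_Q(s)$. For each nonzero row, apply (C1) to the scalars $Q(s,b_j)/(\chi m_Q(s))$. Their sum is at most $2k/\chi+L\le3k/\chi$, so
$$\|\phi(s)\|_1\le3k\,m_Q(s).\tag{5}$$

*Part (i).* Let $N(s)$ count the visits to $s$ at step $h$ during the column stage. By (C1),
$$kSn\,\nu(s)+L\le2N(s)+3L\le3L(1+N(s)).$$
Since $c(s)=\lfloor N(s)/k\rfloor$, we have $1+N(s)\le k/\tau(s)$. This proves (i).

*Part (ii).* Condition on the states reached at step $h$ in the column stage. The responses are then independent, and each has variance at most its mean. If $c(s)\ge1$, then $1/c(s)\le2\tau(s)$. Omitting the argument $s$, (C2) gives
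$$|\hat\phi_j-\phi_j|\le2\sqrt{\phi_jL\tau}+2L\tau\le\tfrac12\phi_j+4L\tau.\tag{6}$$
The same bound is trivial if $c(s)=0$. Summing over $j$ yields
$$\|\phi\|_1\le v\le3\|\phi\|_1+16kL\tau.$$
Together with (5) and the bound $v\le2k+8kL$, this proves (ii).

We record two consequences. First, (4) gives $Q(s,a)\le\|\phi(s)\|_1\le v(s)$. So $v(s)$ bounds the variance of the response to *every* action at $s$. Second, the first inequality in (6) gives
$$\|\hat\phi-\phi\|^2\le8L\tau\|\phi\|_1+8kL^2\tau^2\le9L\tau v.$$
By (4), the residual $\eta_a(s)=Q(s,a)-\langle\hat\phi(s),x_a\rangle$ therefore satisfies
$$\eta_a(s)^2\le9\tau(s)v(s).\tag{7}$$

*Part (iii).* Fix $s$ and $a$, and condition on the regression states $s^i$. Write $Y^i=Q(s^i,a)+\xi_i$, and put
$$\ell=\|\hat\phi(s)\|_{\Lambda_a^{-1}},\qquad\gamma_i=\frac{\hat\phi(s)^\top\Lambda_a^{-1}\hat\phi(s^i)}{v(s^i)}.$$
The normal equations give
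$$\hat Q(s,a)-Q(s,a)=\underbrace{-\eta_a(s)}_{T_1}\ \underbrace{-\,L\,\hat\phi(s)^\top\Lambda_a^{-1}x_a}_{T_2}+\underbrace{\sum_i\gamma_i\eta_a(s^i)}_{T_3}+\underbrace{\sum_i\gamma_i\xi_i}_{T_4}.$$
The definition of $\Lambda_a$ gives $\sum_i\gamma_i^2v(s^i)\le\ell^2$. Since $\Lambda_a\succeq LI$ and $\|\hat\phi(s^i)\|\le v(s^i)$, we also have $|\gamma_i|\le\ell/\sqrt L$. The four terms are bounded as follows.

- By (7), $|T_1|\le3\sqrt{\tau(s)v(s)}$.
- By (4), $|T_2|\le\ell\sqrt L\,\|x_a\|\le\ell$.
- By Cauchy–Schwarz and (7), $|T_3|\le3\ell\sqrt{D_a}$.
- The sum $T_4$ has variance at most $\ell^2$, and its terms are bounded by $\ell/\sqrt L$. By (C2), $|T_4|\le(\sqrt2+1)\ell\sqrt L$.

Since $L\ge4$, we get $|T_2|+|T_4|\le3\ell\sqrt L$. Since $\ell=\sqrt{v(s)}\,\|\psi(s)\|_{\Lambda_a^{-1}}$, the total is at most $w(s)$.

Finally, (C1) gives $D_a\le2n\bar\tau+L$ and $n\Sigma\preceq2\Lambda_a$ for every $a$. The latter implies $\Lambda_a\succeq(n\Sigma+LI)/3$. Substituting these bounds into the definition of $w$ gives $w\lesssim\sqrt{vu}$. ∎

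### Proof of Lemma 2

We first specialize Lemma 1 to the calls made by Cover.

**Lemma 3.** *In Lemma 1, suppose that $\pi^{\rm c}=\pi^{\rm r}$ and that $G$ contains every state. Then $\mathbb E_\nu w\lesssim kL/\sqrt n$. Moreover, there is a function $\beta\ge0$ such that*
$$2w(s)\le\frac{m_Q(s)}H+\beta(s)\quad\text{for all }s,\qquad\mathbb E_\nu\beta\lesssim\frac{k^2HL}n.$$

*Proof.* Lemma 1(i) gives $\bar\tau=\mathbb E_\nu\tau\le3L/n$. Also,
$$\mathbb E_\nu\|\psi\|^2_{(n\Sigma+LI)^{-1}}=\mathrm{tr}\big(\Sigma(n\Sigma+LI)^{-1}\big)\le k/n.$$
Hence $\mathbb E_\nu u\lesssim kL/n$. The first claim follows from $v\le10kL$ and Jensen's inequality. For the second, the arithmetic-geometric mean inequality and Lemma 1(ii) give
$$2w\le\frac v{9kH}+O(kHu)\le\frac{m_Q}H+2L\tau+O(kHu).$$
Since $L\le k$ and $\tau\le u$, we may take $\beta=O(kHu)$. ∎

Now fix a round $t$ and a step $h<g$, and write $Q=P_hV_{t,h+1}$. By Lemma 1(iii), Lemma 3 and the choice of $n_1$,
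$$Q(s,a)\le\bar Q_{t,h}(s,a)\le Q(s,a)+\frac{m_Q(s)}H+\beta_{t,h}(s),\qquad\mathbb E_{\pi_t}\beta_{t,h}(s_h)\lesssim\frac\zeta H.\tag{8}$$
Apart from $\bar Q_{t,h}\in[0,1]$, this is the only property of the backups that the rest of the proof uses. Put $\bar V_h=\frac1T\sum_tV_{t,h}$.

*Step 1: the function $V_{t,g}$ is small under $\pi_t$.* Condition on the history before round $t$. Let $f'$ be the feature vector at step $g$ of one further episode of $\pi_t$. By the Sherman–Morrison formula,
$$\min\{1,\|f'\|^2_{\Gamma_t^{-1}}\}\le2\|f'\|^2_{(\Gamma_t+f'f'^\top)^{-1}}.$$
The $n_0+1$ feature vectors are exchangeable, and their squared norms in the metric on the right sum to at most $p$. So the right side has mean at most $2p/n_0$.

Since $\zeta n_0/p\ge1$, it follows that the random variable $\mathbb E_{\pi_t}V_{t,g}(s_g)\in[0,1]$ has conditional mean at most $2\zeta$. By (C1),
$$\frac1T\sum_t\mathbb E_{\pi_t}V_{t,g}(s_g)\le4\zeta+\frac LT\le5\zeta.\tag{9}$$

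*Step 2: the optimistic initial value is small.* Average the upper bound in (8) over $q_{t,h}(\cdot\mid s)$. The term $m_Q/H$ matches the uniform component of $\pi_t$ exactly, so
$$V_{t,h}(s)\le\Big(1+\frac1H\Big)\sum_a\pi_{t,h}(a\mid s)(P_hV_{t,h+1})(s,a)+\beta_{t,h}(s).$$
Unroll this along $\pi_t$ and use $(1+1/H)^H\le3$. This gives $\mathbb EV_{t,1}(s_1)\le3\,\mathbb E_{\pi_t}V_{t,g}(s_g)+O(\zeta)$. By (9),
$$\mathbb E\bar V_1(s_1)\lesssim\zeta.\tag{10}$$

*Step 3: the function $\bar V_g$ is small under every policy.* Fix $s$ and $h<g$, and consider the total weight $\sum_a\prod_t(1+\bar Q_{t,h}(s,a)/H)$. It starts at $A$, and round $t$ multiplies it by $1+V_{t,h}(s)/H$. So its logarithm is at most $\log A+\sum_tV_{t,h}(s)/H$.

For $x\in[0,1]$ we have $\log(1+x/H)\ge x/(H+1)$. So the logarithm is also at least $\sum_t\bar Q_{t,h}(s,a)/(H+1)$ for every $a$. Combining these two estimates with the lower bound in (8),
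$$(P_h\bar V_{h+1})(s,a)\le\Big(1+\frac1H\Big)\Big(\bar V_h(s)+\frac{H\log A}T\Big)\qquad\text{for all }s,a.$$
This inequality holds pointwise, so it can be unrolled along any policy $\pi$. By (10),
$$\mathbb E_\pi\bar V_g(s_g)\le3\Big(\mathbb E\bar V_1(s_1)+\frac{H^2\log A}T\Big)\lesssim\zeta.\tag{11}$$
Since $G=\{\bar V_g\le1/2\}$, Markov's inequality gives the first claim of the lemma.

*Step 4: the design bound.* Fix $s\in G$, and let $\mathcal T=\{t:V_{t,g}(s)<1\}$. Then $|\mathcal T|\ge T/2$. The matrix inverse is order reversing and operator convex, so
$$\|f(s)\|^2_{(\sum_t\Gamma_t)^{-1}}\le\frac1{|\mathcal T|^2}\sum_{t\in\mathcal T}\|f(s)\|^2_{\Gamma_t^{-1}}\le\frac{4p}{\zeta n_0T}\,\bar V_g(s).$$
Apply (C1) to all $n_0T$ sampled matrices $ff^\top$. Since $n_0T\ge M$,
$$\sum_t\Gamma_t\preceq2n_0T\,\Sigma+(L+1)I\preceq\frac{2n_0T}M(M\Sigma+LI).$$
Therefore
$$\|f(s)\|^2_{(M\Sigma+LI)^{-1}}\le\frac{8p}{\zeta M}\bar V_g(s)\qquad\text{for all }s\in G.$$
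Taking expectations and using (11) gives the second claim. ∎

### Proof of Theorem 2

Since $\sigma_d(Q_h^{\pi_0})\le\sqrt{SA}$, we have $\theta\le1/2$. Every target $Q$ that arises in Algorithms 2 and 3 has the form $P_hV$ or $(r_h+P_hV)/2$. For such a target, define
$$F_0=\tfrac12Q_h^{\pi_0},\qquad F_1=\tfrac12(Q_h^{\pi_0}+\theta Q),\qquad\text{so that}\qquad Q=\tfrac2\theta(F_1-F_0).$$
Both $F_0$ and $F_1$ are targets. To sample them, follow $\pi_0$ after step $h$, and use the reward collected from step $h$ onward as the response for $Q_h^{\pi_0}$.

Each $F_j$ is a scalar multiple of a matrix of the form $r_h+P_hV'$, so its rank is at most $d$. The spectral norm of $Q$ is at most $\sqrt{SA}$, so Weyl's inequality gives $\sigma_d(F_j)\ge\theta\sqrt{SA}/2$. The leverage score of column $a$ is at most
$$\frac{\|F_je_a\|^2}{\sigma_d(F_j)^2}\le\frac4{\theta^2A}.$$
Thus $F_0$ and $F_1$ have coherence at most $\chi:=4/\theta^2$.

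Run the algorithm with this $\chi$, with $\zeta=\theta\varepsilon/(CH)$, and with $L=C\log(SAH/(\theta\varepsilon\delta))$. Make the following two changes.

*In Cover*, take $n_1=\lceil(kLH/(\theta\zeta))^2\rceil$. Call Fit on $F_0$ and on $F_1$, obtaining estimates $\hat F_j$ and widths $w_j$, and set
$$\bar Q_{t,h}=\mathrm{clip}\Big(\tfrac2\theta\big(\hat F_1-\hat F_0+w_0+w_1\big)\Big).$$
By Lemma 1(iii) and the first claim of Lemma 3, (8) holds with $\beta_{t,h}=\frac4\theta(w_0+w_1)$. Hence the conclusion of Lemma 2 holds.

*In ExploreCUR*, apply steps 1–4 separately to $F_0$ and $F_1$, and use $\hat Q=\frac2\theta\big(\mathrm{clip}(\hat F_1)-\mathrm{clip}(\hat F_0)\big)$ in step 5. The derivation of (2) applies to each $F_j$. It gives $\sup_\pi\mathbb E_\pi\mathrm{err}_h(s_h)\lesssim\zeta/\theta$, so the returned policy is $\varepsilon$-optimal as before.

The cost is dominated by the $4H$ calls to Cover. Together they use
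$$\tilde O\big(H^2T(kS+A)n_1\big)=\tilde O\big((S+A)H^9\theta^{-11}\varepsilon^{-3}\big)$$
episodes. ∎
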